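# Facial Disjunctive Programs and Sequences of Undominated Cuts

Claude

*Autonomous unpublished manuscript*

**Summary:**

Blair proved that a facial disjunctive program over a polytope can be convexified by finitely many cuts, added one at a time, even when an opponent picks both the extreme point to be removed and the disjunction to be used. We show that this is false if the cuts must be undominated, and in particular if they must be facets of the current disjunctive hull. It fails for a program in $\mathbb R^3$ and for a zero-one program in four variables. In the other direction, suppose the feasible set has a full-dimensional convex hull. Then one facet per step is enough if the procedure makes either of the two choices itself, and two facets per step are enough if it makes neither.

## Introduction

Let $P\subset\mathbb R^n$ be a polytope, and let each of $E_1,\dots,E_t$ be a union of faces of $P$. These data define a *facial disjunctive program* with feasible set

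$$S=E_1\cap\dots\cap E_t. \tag{1}$$

A zero-one program is the case in which $P\subset[0,1]^n$ and $E_j=\{x\in P: x_j\in\{0,1\}\}$. For a polytope $Q$ with $S\subset Q\subset P$, put

$$E(j,Q)=Q\cap E_j,\qquad C(j,Q)=\operatorname{conv}E(j,Q). \tag{2}$$

A *$j$-cut* for $Q$ is an affine inequality $g\ge0$ that holds on $E(j,Q)$. In the zero-one case these are the lift-and-project cuts.

We study the following process, which starts from $Q_0=P$. At step $k$ one chooses an extreme point $z_k\notin S$ of $Q_k$ and an index $j_k$ with $z_k\notin E_{j_k}$. Then $Q_{k+1}$ is obtained by adding finitely many $j_k$-cuts, at least one of them violated by $z_k$. The process stops when every extreme point of $Q_k$ is in $S$, so that $Q_k=\operatorname{conv}S$. A procedure is *finitely convergent* if the process stops however the choices outside its control are made.

Balas [1] showed that $\operatorname{conv}S$ is reached by imposing the disjunctions completely, one after another. Jeroslow [5] obtained finite convergence with one cut per step and arbitrary $z_k$. Blair [3] answered a question of Jeroslow by allowing $j_k$ to be arbitrary as well. For mixed zero-one programs, Balas, Ceria and Cornuéjols [2] gave a finite algorithm that fixes an order of the variables and disregards some earlier cuts when generating a new one.

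None of these one-cut procedures requires its cut to be a facet of $C(j_k,Q_k)$, although facets are what a separation routine usually seeks (see [4]). Blair gave an infinite sequence of facet cuts, and attributed it to a bad choice among the facets. He also noted that his finiteness proof and Jeroslow's may break down if the prescribed cuts are deepened. Sen and Sherali [7] gave sufficient conditions for finite convergence and another non-convergent run with strong cuts.

These examples show that strong cuts can be chosen badly. We ask whether they can always be chosen well, a question that to our knowledge has not been settled. When $\operatorname{conv}S$ has dimension $n$, the least number of facets per step that guarantees finite convergence turns out to be as follows.

| Extreme point | Disjunction | Facets per step |
|---|---|---|
| arbitrary | chosen by the procedure | 1 |
| chosen by the procedure | arbitrary | 1 |
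| arbitrary | arbitrary | 2 |

Theorem 1 gives the upper bounds, by procedures that remain finite when their cuts are deepened. Theorem 2 gives the lower bound in the last row, which is Blair's setting. It applies to all undominated cuts, and it shows that the sensitivity to deeper cuts noticed by Blair is shared by every one-cut procedure in that setting.

## Preliminary Analysis

A $j$-cut $g'\ge0$ is *at least as deep* as $g\ge0$ if

$$Q\cap\{g'\ge0\}\subset Q\cap\{g\ge0\}. \tag{3}$$

The $j$-cut $g\ge0$ is *undominated* if no $j$-cut makes this inclusion strict.

Until further notice, assume that $\operatorname{conv}S$ has dimension $n$. Then so does $C=C(j,Q)$. A *facet cut* is an inequality that defines a facet of $C$ and is violated by some $z\in Q$. We scale facet cuts to have unit normal. An extreme point of $Q$ outside $E_j$ is outside $C$, so it violates a facet cut.

Any $j$-cut $g'$ at least as deep as a facet cut $g$ is a positive multiple of $g$. Indeed, a relative interior point of the facet is interior to $\operatorname{conv}(C\cup\{z\})\subset Q$. It is therefore a limit of points of $Q$ with $g<0$, and at these points $g'<0$. So $g'$ vanishes on the facet, while $g'(z)<0$. In particular, facet cuts are undominated.

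As in [3], we keep track of the faces of $P$. If $F$ is a face of $P$, then $Q\cap F$ is a face of $Q$, and

$$C(j,Q)\cap F=\operatorname{conv}\bigl(E(j,Q)\cap F\bigr). \tag{4}$$

The *carrier* of $y\in P$ is the face of $P$ with $y$ in its relative interior. If $y\in E_j$, then $E_j$ contains the carrier. Otherwise $E_j$ meets the carrier in a union of proper faces.

We select facets by the following rule. Let $y\notin E_j$ be an extreme point of $Q$ with carrier $F$, and let $D=C(j,Q)\cap F$. Among the facet cuts violated by $y$, retain those for which $D\cap\{g=0\}$ has the largest dimension, where $\dim\emptyset=-1$. Among these, take one that $y$ violates most. We call it a *preferred facet* for $(Q,j,y)$.

**Lemma 1:** Fix $j$ and a face $F$ of $P$. Let $P\supset Q^1\supset Q^2\supset\cdots$ be polytopes containing $S$, with $E(j,Q^i)\cap F$ independent of $i$. For each $i$, let $y_i\notin E_j$ be an extreme point of $Q^i$ with carrier $F$, and let $g_i$ be a preferred facet for $(Q^i,j,y_i)$. If $g_i\ge0$ on $Q^{i+1}$ for each $i$, then the sequence is finite.

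**Proof:** Put $C_i=C(j,Q^i)$. By (4), $D=C_i\cap F$ is independent of $i$. We treat two kinds of indices separately.

Suppose first that $y_i\in\operatorname{aff}D$. Since $D=C_i\cap\operatorname{aff}D$, every facet of $D$ is cut out by a facet inequality of $C_i$, and $y_i$ violates one such inequality. No inequality violated by $y_i$ vanishes on all of $D$. Hence $g_i$ defines a facet of $D$. No later point $y_l\in\operatorname{aff}D$ lies beyond this facet, so there are finitely many indices of this kind.

Now consider the indices with $y_i\notin\operatorname{aff}D$. Let $K_i$ be the intersection of those facet half-spaces of $C_i$ whose boundaries contain $D$. If $D=\emptyset$, then $K_i=C_i$. Otherwise $K_i=p+\operatorname{cone}(C_i-p)$ for a fixed $p$ in the relative interior of $D$. In both cases $K_i\subset K_1$.

Put $r(y)=\operatorname{dist}(y,\operatorname{aff}D)$, or $r(y)=1$ if $D=\emptyset$. There is a $c>0$ such that

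$$\operatorname{dist}(y,K_i)\ge\operatorname{dist}(y,K_1)\ge c\,r(y)\qquad(y\in F). \tag{5}$$

For $D=\emptyset$ this holds because $F$ and $C_1$ are disjoint and compact. For $D\ne\emptyset$, suppose $p+\alpha(x-p)\in\operatorname{aff}F$ with $\alpha>0$ and $x\in C_1$. Then $x\in C_1\cap F=D$. Thus $K_1\cap\operatorname{aff}F=\operatorname{aff}D$. The closed set $K_1$ is invariant under dilations about $p$ and translations parallel to $D$. So we may take for $c$ the minimum of $\operatorname{dist}(p+\nu,K_1)$ over the unit vectors $\nu$ parallel to $F$ and orthogonal to $D$.

By (5), $y_i\notin K_i$. The preferred facet $g_i$ therefore vanishes on $D$, and $\eta=-g_i(y_i)$ is the largest violation at $y_i$ among the inequalities defining $K_i$. Let $\operatorname{conv}S$ contain a ball with center $q$ and radius $\rho$. Each of these inequalities has slack at least $\rho$ at $q$, so

$$y_i+\frac{\eta}{\eta+\rho}(q-y_i)\in K_i.$$

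Hence $\operatorname{dist}(y_i,K_i)\le\eta\operatorname{diam}(P)/\rho$. Together with (5), this gives

$$g_i(y_i)\le-c'\,r(y_i), \tag{6}$$

where $c'>0$ does not depend on $i$.

If $D\neq\emptyset$, let $\nu_i$ be the unit vector pointing to $y_i$ from its orthogonal projection on $\operatorname{aff}D$. If $D=\emptyset$, let $\nu_i=y_i$. Let $a_i$ be the gradient of $g_i$. For a later index $l$ of this kind, (6) and $g_i(y_l)\ge0$ imply $a_i\cdot(\nu_l-\nu_i)\ge c'$. So the $\nu_i$ lie in a bounded set and are pairwise at least $c'$ apart. There are only finitely many of them. Q.E.D.

The last step is the compactness argument familiar from Kelley's method [6]. Applying it to directions out of $\operatorname{aff}D$ is what gives finiteness here.

## A Convergence Theorem for Facet Cuts

**Theorem 1:** Suppose $\operatorname{conv}S$ has dimension $n$. Each of the following procedures is finitely convergent.

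(a) The point $z_k$ is arbitrary. Let $j_k$ be the least index with $z_k\notin E_{j_k}$, and add a preferred facet for $(Q_k,j_k,z_k)$.

(b) Among the extreme points of $Q_k$ outside $S$, let $z_k$ have a carrier of least dimension. The violated index $j_k$ is arbitrary. Add a preferred facet for $(Q_k,j_k,z_k)$.

(c) Both $z_k$ and $j_k$ are arbitrary. Among the extreme points of $Q_k$ outside $E_{j_k}$, let $y_k$ have a carrier of least dimension. Add a preferred facet for $(Q_k,j_k,y_k)$, and any facet of $C(j_k,Q_k)$ violated by $z_k$.

The procedures remain finitely convergent if finitely many further $j_k$-cuts are added at each step $k$. In particular, their cuts may be replaced by deeper $j_k$-cuts.

**Proof:** Suppose the process is infinite. In each case we find an infinite subsequence that contradicts Lemma 1.

(a) Let $j$ be the largest index used infinitely often. After discarding finitely many steps we have $j_k\le j$ for all $k$. Some face $F$ is the carrier of $z_k$ at infinitely many steps with $j_k=j$. By the choice of $j_k$, we have $F\subset E_i$ for all $i<j$. Hence $F\cap E_j\subset E_{j_k}$ for every $k$, and no cut removes a point of $E(j,Q_k)\cap F$. Lemma 1 applies.

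(b) Some pair $(F,j)$ occurs infinitely often as the carrier of $z_k$ and the index $j_k$. At such a step, if $G$ is a proper face of $F$, all extreme points of $Q_k\cap G$ are in $S$. Thus $Q_k\cap G=\operatorname{conv}(S\cap G)$. Since $F\cap E_j$ is a union of such faces, $E(j,Q_k)\cap F$ is the same at all these steps. Lemma 1 applies.

(c) Let $J$ be the set of indices used infinitely often, and let $T=\bigcap_{j\in J}E_j$. We may assume that only indices in $J$ occur, so that no point of $T$ is removed.

Call a face $G$ of $P$ *settled* when all extreme points of $Q_k\cap G$ are in $T$. From then on $Q_k\cap G$ does not change. Discarding more steps, we may assume that every face that is ever settled is settled from the start. The face $P$ is not settled, because $z_k\notin T$.

Let $G$ be an unsettled face of least dimension. Its proper faces are settled, so every $Q_k$ has an extreme point outside $T$ with carrier $G$. Choose $j\in J$ with $G\not\subset E_j$. All these extreme points lie outside $E_j$. So whenever $j_k=j$, the carrier of $y_k$ has dimension at most $\dim G$.

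Some face $F$ is this carrier infinitely often. The set $F\cap E_j$ is a union of faces of dimension less than $\dim G$, and all of them are settled. Thus $E(j,Q_k)\cap F$ is constant, and Lemma 1 applies.

These arguments used only that $Q_{k+1}$ satisfies the prescribed cuts and that $E(j_k,Q_k)\subset Q_{k+1}\subset Q_k$. This proves the last assertion. Q.E.D.

The use of a fixed order in (a) goes back to [1, 2, 5], and the induction on dimension in (b) and (c) follows [3].

If $\operatorname{conv}S$ has dimension less than $n$, Theorem 1 holds with $j$-cuts in place of facets. When $C(j,Q)$ is empty, the cut $-1\ge0$ ends the process. Otherwise replace the preferred facet as follows. If $y\in\operatorname{aff}D$, take any $j$-cut that is violated by $y$ and defines a facet of $D$. If not, let $K$ be the tangent cone of $C(j,Q)$ at $p$, or $C(j,Q)$ itself when $D=\emptyset$. Take the hyperplane through the point of $K$ nearest to $y$, normal to the segment joining that point to $y$. This hyperplane contains $D$, and (6) follows directly from (5). The rest of the proof is unchanged.

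## Two Examples in Which Every Undominated Cut Fails

**Theorem 2:** There are two facial disjunctive programs with rational data and full-dimensional $\operatorname{conv}S$, one in $\mathbb R^3$ with three disjunctions and one a zero-one program in four variables, in which $z_k$ and $j_k$ can be chosen so that the following hold.

(i) If every cut added at step $k$ is an undominated $j_k$-cut violated by $z_k$, the process never stops. This is so even if several such cuts are added at each step.

(ii) Along any such sequence, $z_k$ violates exactly one facet of $C(j_k,Q_k)$.

(iii) If a procedure proposes at each step an arbitrary $j_k$-cut violated by $z_k$, each proposal can be replaced by a $j_k$-cut at least as deep so that the process never stops.

Both examples contain three pairs of short segments, which we call *poles*, arranged in a cycle. An undominated cut at one pair shortens the next pair. This creates a new extreme point beside the next pair, and the opponent later selects it.

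### The data

Let $e_1,e_2,e_3,f$ be a basis of $\mathbb R^4$, with coordinates $\xi_1,\xi_2,\xi_3,\tau$. In the construction, subscripts $j$ and $j\pm1$ are read modulo 3. Put $\delta=10^{-3}$, $\theta=7/(1+4\delta)$, and

$$u_j=e_{j+1}+\delta e_j-f,\qquad v_j=e_j,\qquad w_j=\delta e_j+f,\qquad o=e_1+e_2+e_3-\theta f. \tag{7}$$

Then

$$v_{j+1}=u_j+w_j-2\delta v_j,\qquad w_{j+1}=\delta u_j+(1+\delta)w_j-(\delta+2\delta^2)v_j. \tag{8}$$

The $j$th pair of poles consists of the segments

$$v_j(s)=v_j-s\,d_j,\qquad w_j(s)=w_j-s\,d'_j\qquad(0\le s\le\varepsilon), \tag{9}$$

where

$$d_j=2e_{j+1}+e_{j-1}-(2+2/\delta)f,\qquad d'_j=2e_{j+1}+e_{j-1}-6e_j.$$

The rational number $\varepsilon>0$ is chosen after all other constants, and is subject to finitely many smallness conditions.

We use the linear functions $\sigma=\xi_1+\xi_2+\xi_3$ and

$$\begin{aligned}
\lambda_j&=\tau+\xi_{j+1}+(2/\delta)\xi_{j-1}, &\qquad \omega_j&=\xi_j+2\xi_{j+1}+2\xi_{j-1}-\delta\tau,\\
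\pi_j&=\xi_{j+1}-2\xi_{j-1}, & x_j&=4\xi_j+\xi_{j+1}+2\xi_{j-1}+(1+4\delta)\tau .
\end{aligned} \tag{10}$$

Their values are listed below.

| | $\xi_{j-1}$ | $\lambda_j$ | $\omega_j$ | $\pi_j$ | $x_j$ |
|---|---|---|---|---|---|
| $u_j$ | $0$ | $0$ | $2+2\delta$ | $1$ | $0$ |
| $v_j$ | $0$ | $0$ | $1$ | $0$ | $4$ |
| $w_j$ | $0$ | $1$ | $0$ | $0$ | $1+8\delta$ |
| $u_{j+1}$ | $1$ | $2/\delta-1+\delta$ | $2+3\delta$ | $\delta-2$ | $1-3\delta$ |
| $v_{j+1}$ | $0$ | $1$ | $2$ | $1$ | $1$ |
| $w_{j+1}$ | $0$ | $1+\delta$ | $\delta$ | $\delta$ | $1+5\delta$ |
| $u_{j-1}$ | $\delta$ | $1$ | $1+3\delta$ | $-2\delta$ | $3-2\delta$ |
| $v_{j-1}$ | $1$ | $2/\delta$ | $2$ | $-2$ | $2$ |
| $w_{j-1}$ | $\delta$ | $3$ | $\delta$ | $-2\delta$ | $1+6\delta$ |
| $o$ | $1$ | $2/\delta+1-\theta$ | $5+\delta\theta$ | $-1$ | $0$ |

Also $\lambda_j(d_j)=\omega_j(d'_j)=\pi_j(d_j)=\pi_j(d'_j)=0$. So $\lambda_j$ vanishes on the pole $v_j(\cdot)$, $\omega_j$ vanishes on the pole $w_j(\cdot)$, and $\pi_j$ vanishes on both. For small $\varepsilon$, every nonzero entry in a $v$-row or $w$-row keeps its sign along the corresponding pole.

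In each example we first define a polytope $P^0$. The polytope $P$ will be obtained from it by adding three inequalities.

**Example 1.** We work in the three-dimensional space $\sigma=1$, and a hat denotes scaling to $\sigma=1$. Let $P^0$ be the convex hull of $\hat o$, the three points $\hat u_j$, and the six scaled poles.

The face $\omega_j=0$ is the pole $\hat w_j(\cdot)$. The face $\lambda_j=0$ is the triangle

$$\Delta_j=\operatorname{conv}\{\hat u_j,\hat v_j(0),\hat v_j(\varepsilon)\}. \tag{11}$$

So $\hat u_j$ and the pole $\hat v_j(\cdot)$ are faces too. The face $x_1+x_2+x_3=0$ is the point $\hat o$.

Let $E_j$ consist of $\hat o,\hat u_1,\hat u_2,\hat u_3$ and the part of the $j$th pair of poles lying in $P$. Then $S=\{\hat o,\hat u_1,\hat u_2,\hat u_3\}$. These points are affinely independent. Indeed, the $\xi$-parts of the $u_j$ are linearly independent, and the combination of the $u_j$ with $\xi=(1,1,1)$ has $\tau=-3/(1+\delta)\ne-\theta$.

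**Example 2.** The functions $x_1,x_2,x_3,\sigma$ are coordinates on $\mathbb R^4$. For if all four vanish, summing the $x_j$ gives $\tau=0$, and diagonal dominance then gives $\xi=0$. Put $x_4=\sigma/(3H)$, where $H$ is a positive integer.

Call the eight zero-one points with $x_4=1$ the *top points*. Each differs from $Ho$ by a vector independent of $H$. Fix $H$ so large that, for every $j$, they satisfy $\xi_j>0$, $\lambda_j>0$ and $\pi_j<0$.

In this example put $\hat u_j=u_j/(3-\delta)$, and let a hat on a point of the $j$th pair of poles denote scaling to $x_j=1$. Let $P^0$ be the convex hull of the origin, the top points, the $\hat u_j$, and the scaled poles.

By the table, $0<x_j<1$ at $\hat u_{j\pm1}$ and on the pairs of poles $j\pm1$. Also $0<x_4<1$ at all the hatted points. Thus $P^0\subset[0,1]^4$, and for $j\le3$:

- the face $x_j=0$ is the convex hull of the origin, $\hat u_j$, and four top points;
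- the face $x_j=1$ is the convex hull of the $j$th pair of poles and four top points.

We require all four variables to be zero or one. Then $S$ consists of the origin and the top points, and has a full-dimensional convex hull.

We need one more valid inequality for $P^0$:

$$\mu_j:=1-x_j-(3-\delta)\pi_j\ge0. \tag{12}$$

The function $\mu_j$ vanishes at $\hat u_j$ and on the $j$th pair of poles, and equals 1 at the origin. At $\hat v_{j+1}$ and $\hat w_{j+1}$ it equals $\delta/4$ and $\delta^2/(1+8\delta)$, so it is positive on those poles for small $\varepsilon$. At all remaining generators of $P^0$ it is positive because $\pi_j<0$. In this example the triangle (11) is the face $\lambda_j=\mu_j=0$.

### A family of cuts

From here on we treat the two examples together. For $0\le s,W\le\varepsilon$, let $g=g_j[s,W]$ be the linear function with

$$g(u_j)=g(v_j(s))=g(w_j(W))=0,\qquad g(e_{j-1})=1. \tag{13}$$

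Since $u_j,v_j,w_j,e_{j-1}$ is a basis, $g$ depends rationally and smoothly on $(s,W)$ near $(0,0)$. Moreover $g_j[0,0]=\xi_{j-1}$.

So for small $\varepsilon$, the function $g$ is positive at $o$, at $u_{j\pm1}$, at the top points, and on the poles of pair $j-1$. Its values at $d_j,d'_j$ are close to 1, and its values at $d_{j+1},d'_{j+1}$ are close to 2. It therefore decreases strictly along the poles (9) of pairs $j$ and $j+1$.

By (8) and (13), $g$ vanishes at $v_{j+1}(V^+)$ and $w_{j+1}(W^+)$, where

$$V^+(s,W)=\frac{W g(d'_j)-2\delta s\,g(d_j)}{g(d_{j+1})},\qquad
W^+(s,W)=\frac{(1+\delta)W g(d'_j)-(\delta+2\delta^2)s\,g(d_j)}{g(d'_{j+1})}. \tag{14}$$

These functions are smooth and independent of $j$. They vanish at $(0,0)$, and their linear parts are

$$\tfrac12(W-2\delta s)\qquad\text{and}\qquad\tfrac12\bigl((1+\delta)W-(\delta+2\delta^2)s\bigr).$$

If $0\le s\le54W$, both linear parts lie between $0.44W$ and $0.51W$, and the remainders are $O(W^2)$. Hence for small $\varepsilon$ the following hold on $[0,\varepsilon]^2$:

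$$V^+\text{ and }W^+\text{ are decreasing in }s; \tag{15}$$

$$V^+,W^+\in[W/3,\,2W/3]\quad\text{whenever }s\le54W. \tag{16}$$

### The choice of extreme points and disjunctions

We divide the process into *phases* $m=0,1,2,\dots$, each with two positive numbers $V_m,W_m$. Start with $V_0=W_0=\varepsilon$.

The cuts of phase $m$ will have the form $g_j[s,W_m]\ge0$, where $j\equiv m\pmod3$ and $s\ge V_m$. The phase ends at the step at which a cut with $s=V_m$ is added. If $s_m$ is the largest value of $s$ used in the phase, we then put

$$V_{m+1}=V^+(s_m,W_m),\qquad W_{m+1}=W^+(s_m,W_m). \tag{17}$$

Phases 0, 1 and 2 are part of the data. Each consists of the single cut with $s=V_m$, and **$P$ is $P^0$ with these three cuts added.** They retain all the points listed above as members of $S$. The process itself begins with phase 3.

In each phase $m\ge3$ we shall have $s_m<V_{m-3}$. This maintains the bounds

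$$V_m,W_m\in[W_{m-1}/3,\;2W_{m-1}/3], \tag{18}$$

where we set $W_{-1}=2\varepsilon$. To see this, note that (18) holds for $m=0$ and implies $V_m\le2W_m$. So (16) carries it through the three initial phases. If it holds up to some $m\ge3$, then

$$V_m\le(2/3)^4W_{m-4}<W_{m-4}/3\le V_{m-3}\le 2W_{m-4}/3\le54W_m. \tag{19}$$

Thus (16) applies to $s_m$ and gives (18) for $m+1$.

Now fix a step in phase $m\ge3$. Let $Q$ be the current polytope, let $j\equiv m$, and write $V=V_m$, $W=W_m$. Let

$$b=g_{j-1}[s_{m-1},W_{m-1}].$$

The inequality $b\ge0$ is one of the constraints of $Q$, and

$$b(v_j(V))=b(w_j(W))=0,\qquad b(u_j)>0. \tag{20}$$

*The polytope $Q$ meets the $j$th pair of poles in exactly the parameter intervals $[0,V]$ and $[0,W]$.* Indeed, $b$ removes all larger parameters, and no cut removes anything from these intervals:

- a cut of a phase $i\equiv m$ retains $[0,V_i]$ and $[0,W_i]$;
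- a cut of a phase $i\equiv m-1$ retains $[0,V_{i+1}]$ and $[0,W_{i+1}]$, by (15);
- a cut of a phase $i\equiv m+1$ is positive on both poles.

The intervals in the first two cases contain $[0,V]$ and $[0,W]$, by (18) and (19).

Let $\bar s$ be the least $s$ among the cuts $g_j[s,\cdot]$ present so far, and let $\bar g$ be a cut attaining it. At the start of the phase $\bar s=V_{m-3}$. As long as the phase lasts,

$$V<\bar s\le V_{m-3}.$$

The function $\bar g$ vanishes on the face $\Delta_j$ exactly along the segment $L$ from $\hat u_j$ to $\hat v_j(\bar s)$. Hence $Q\cap L$ is a face of $Q$. The cuts with subscript $j$ are nonnegative on $L$, and all other cuts are positive at $\hat u_j$. On the other hand, $b$ is negative at $\hat v_j(\bar s)$. Therefore

$$Q\cap L=[\hat u_j,z],\qquad z\text{ strictly between }\hat u_j\text{ and }\hat v_j(\bar s). \tag{21}$$

The point $z$ is an extreme point of $Q$, and it is not in $E_j$. In Example 1 this is because $E_j$ meets $\Delta_j$ only in $\hat u_j$ and the opposite side. In Example 2 it is because $0<x_j(z)<1$. **The opponent chooses this $z$ and this $j$.**

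It remains to show that the cuts must have the form we assumed.

**Lemma 2:** For $V\le s<\bar s$, the inequality $g_j[s,W]\ge0$ is a $j$-cut violated by $z$. It does not define a facet of $C(j,Q)$ if $s>V$. Conversely, for every $j$-cut $g\ge0$ violated by $z$, there are $s\in[V,\bar s)$ and $\gamma>0$ such that

$$g\ge\gamma\,g_j[s,W]\quad\text{on }Q. \tag{22}$$

**Proof:** Let $h=g_j[s,W]$. By (21), $h(z)<0$.

In Example 1, validity follows from the description of the poles in $Q$ and the signs recorded after (13). If $s>V$, the only zeros of $h$ in $E(j,Q)$ are $\hat u_j$ and $\hat w_j(W)$. These do not span a facet.

In Example 2, $h\ge0$ on the face $x_j=0$ of $P^0$, with equality only on the segment $[0,\hat u_j]$. For the face $x_j=1$, put $\kappa=h(d'_j)/b(d'_j)$, which is close to $1/2$. We check that $h-\kappa b\ge0$ on the generators of that face.

- It vanishes at $w_j(W)$ and at $d'_j$, and hence on the whole pole $w_j(\cdot)$.
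- The vectors $v_j,w_j,d'_j$ form a basis of the subspace $\pi_j=0$. In this basis, every point of the pole $v_j(\cdot)$ has $v_j$-coefficient $1+O(\varepsilon)>0$. So $h-\kappa b$ has constant sign on that pole. By (20) this is the sign of $h(v_j(V))$, which is zero if $s=V$ and positive if $s>V$.
- At the top points it is close to $\xi_{j-1}-\xi_{j+1}/2=-\pi_j/2$, which is positive.

Thus $h\ge\kappa b\ge0$ on $Q\cap\{x_j=1\}$, and $h$ is a $j$-cut. If $s>V$, its only zero in $Q\cap\{x_j=1\}$ is $\hat w_j(W)$. It then defines the face $\operatorname{conv}\{0,\hat u_j,\hat w_j(W)\}$ of $C(j,Q)$, which is not a facet.

For the converse, let $g$ be a $j$-cut with $g(z)<0$. In Example 1, let $g_0$ be the linear function that agrees with $g$ on $\sigma=1$. In Example 2, let $g_0=g-g(0)\mu_j$. This is linear, and $g(0)\ge0$ because the origin is feasible. In both cases $g_0\le g$ on $Q$, with equality at $\hat u_j$ and on the $j$th pair of scaled poles. Hence $g_0$ is nonnegative at $u_j$, $v_j(V)$ and $w_j(W)$.

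Put

$$g_1=g_0-\frac{g_0(w_j(W))}{\lambda_j(w_j(W))}\,\lambda_j-\frac{g_0(u_j)}{b(u_j)}\,b. \tag{23}$$

Both multipliers are nonnegative, so $g_1\le g$ on $Q$. By (20), and because $\lambda_j$ vanishes on $\Delta_j$,

$$g_1(u_j)=g_1(w_j(W))=0,\qquad g_1(v_j(V))\ge0.$$

Also $g_1(z)\le g(z)<0$, so (21) gives $g_1(v_j(\bar s))<0$. Hence $g_1(v_j(s))=0$ for some $s\in[V,\bar s)$. By (13), $g_1=\gamma\,g_j[s,W]$ for some $\gamma$. Both functions are negative at $v_j(\bar s)$, so $\gamma>0$. Q.E.D.

**Proof of Theorem 2:** By (22), for every $j$-cut violated by $z$ there is a $j$-cut $g_j[s,W]\ge0$ that is at least as deep, with $V\le s<\bar s\le V_{m-3}$. If the original cut is undominated, the two give the same polytope. In (iii) we make this replacement ourselves. So in both (i) and (iii) every step has the form assumed above.

If no cut of the step has $s=V$, the phase continues, and (21) supplies a new extreme point outside $E_j$. Otherwise the next phase begins, and (19) and (21) supply one for the next index. The process never stops. This proves (i) and (iii).

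A facet cut violated by $z$ is a positive multiple of any $j$-cut at least as deep. By Lemma 2 it is therefore a multiple of $g_j[V,W]$. Since $z\notin C(j,Q)$, such a facet exists. This proves (ii). Q.E.D.

The polytopes $Q_k$ do not even approach $\operatorname{conv}S$. Each contains $\hat v_1(0)$, which is an extreme point of $P$ outside $S$.

The examples also show what a dominated cut can accomplish. For large $M$, the cut $g_j[V,W]+M\lambda_j\ge0$ has the same effect on $\Delta_j$ as the facet cut, but it leaves the next pair of poles intact.

## Concluding Remarks

Dimension three is the least in which facet cuts can fail when $\operatorname{conv}S$ is full-dimensional. In the plane, the line of a facet cut passes through two extreme points of $Q_k$ on the boundary of $P$. It also crosses the interior of $P$, so it meets $P$ only in the segment between those points. The cut thus removes an extreme point and creates none.

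The second facet in Theorem 1(c) is selected without reference to $z_k$. By Theorem 2, it must sometimes be a facet that $z_k$ satisfies. A procedure that only adds facets violated by the current point can fail, even if it adds all of them.

Theorem 1 is a finiteness result. We have not estimated the number of steps or the cost of finding a preferred facet. Nor do we know whether facets suffice when $\operatorname{conv}S$ has lower dimension, where our proof uses more general cuts.

Two questions about Theorem 2 remain open. First, the deepening in (23) changes the normal of the cut. Is there a finitely convergent one-cut procedure, for arbitrary $z_k$ and $j_k$, whose cuts all touch $C(j_k,Q_k)$? Second, the opponent in our examples selects extreme points freely. Does one facet per step suffice for arbitrary $j_k$ if $z_k$ must be the unique optimum of a fixed linear objective?
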